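# The Running Time of Generalized Majorization-Minimization for k-means: A Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Majorization-Minimization (G-MM) replaces the touching bound of MM by a choice among all bounds that make an $\eta$ fraction of the available progress. We ask whether this freedom can remove the exponential worst case of $k$-means, and show that the answer changes at exactly $\eta=1/2$. Fix $k\ge2$ and let the dimension be arbitrary. For $\eta>1/2$, even the best choice of bounds needs $2^{\Theta(n)}$ iterations on $n$ points in the worst case. For $\eta\le1/2$ it needs $n^{\Theta(k)}$ iterations, and a rule that compares three bounds attains this. We also settle the case of uniformly random bounds. Their expected running time is polynomial if and only if $\eta\le1/2$ and $k\le3$.

## 1 Introduction

Many learning algorithms work by minimizing a sequence of upper bounds on a non-convex objective. In Majorization-Minimization (MM), each bound touches the objective at the current solution. Lloyd's method for $k$-means (Lloyd, 1982) is a standard example. It is fast in practice, but can take exponentially many iterations (Vattani, 2011).

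Naderi et al. (2019) introduced Generalized Majorization-Minimization (G-MM), which accepts any bound that makes at least an $\eta$ fraction of the progress of the touching bound. Their aim was to reduce sensitivity to initialization. They expected to pay for this with more iterations, and their clustering experiments agree.

We ask whether the relaxation can instead make the algorithm faster in the worst case. It can, by an exponential factor, provided that half of the progress may be given up. Table 1 gives the answer for every $\eta$ and every fixed $k\ge2$.

| Bound selection | $0<\eta\le1/2$ | $1/2<\eta\le1$ |
|---|---|---|
| best possible | $n^{\Theta(k)}$ | $2^{\Theta(n)}$ |
| uniformly random, $k=2,3$ | $O(n^9)$ | $2^{\Theta(n)}$ |
| uniformly random, $k\ge4$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

*Table 1: Worst-case expected number of iterations to reach an exact fixed point, for fixed $k$ and $\eta$. The upper bounds do not depend on the dimension, the spread of the data, or the initialization.*

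### 1.1 Related Work

Counting Voronoi partitions bounds the number of Lloyd iterations by $n^{O(kD)}$ in dimension $D$ (Inaba et al., 1994). Arthur and Vassilvitskii (2006) gave a superpolynomial lower bound, and Vattani (2011) gave an exponential one in the plane, both with growing $k$. The method has polynomial smoothed complexity (Arthur et al., 2011). These results concern the single run made of touching bounds. A lower bound for G-MM must exclude every other valid choice as well.

The closest earlier upper bound is due to Har-Peled and Sadri (2005). They move one misassigned point at a time, use the resulting displacement of the centers to guarantee progress, and obtain a bound polynomial in $n$, $k$ and the spread. We use the same source of progress. However, single-point moves need not be valid for constant $\eta$, and our bounds are free of the spread.

Hartigan's method behaves differently. Finding one of its local optima is PLS-complete already for $k=2$, and every improving path can be exponentially long (Manthey et al., 2023). For approximate stationarity, Pokojovy et al. (2026) analyze Lloyd's method as a Frank–Wolfe algorithm. Zach and Le (2020) extend G-MM to inexact inference and prove asymptotic convergence. We know of no earlier analysis of how $\eta$ affects exact termination.

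Our lower bounds borrow two ideas. One is Vattani's chain of gadgets at geometrically growing scales, each restarting the one below. The other is the construction of long transients in symmetric threshold networks (Goles and Olivos, 1981; Haken and Luby, 1988). Our upper bounds use a variant of a lemma of Goemans (see Radzik, 1998).

## 2 Optimization Framework

Let $x_1,\dots,x_n$ be points in a Euclidean space. Repeated points are allowed and are counted in $n$. For centers $w=(\mu_1,\dots,\mu_k)$ and a labeling $z\in\{1,\dots,k\}^n$, define
$$b_z(w)=\sum_i\|x_i-\mu_{z_i}\|^2,\qquad F(w)=\min_z b_z(w),\qquad C(z)=\min_w b_z(w).$$

> **Algorithm 1: G-MM for $k$-means** (Naderi et al., 2019)
>
> **Input:** $w_0$ and $\eta\in(0,1]$. Set $v_0=F(w_0)$. For $t=1,2,\dots$:
> 1. Choose a *valid* labeling $z_t$, meaning that $b_{z_t}(w_{t-1})\le v_{t-1}$.
> 2. Let $w_t$ be the centroids of $z_t$. An empty cluster keeps its center.
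> 3. Set $d_t=C(z_t)-F(w_t)$ and $v_t=C(z_t)-\eta d_t$.
> 4. Stop if $d_t=0$.

A *run* is any sequence of valid choices. The case $\eta=1$ is Lloyd's method. The original algorithm stops when $d_t<\epsilon$. This can only shorten a run, and our lower bounds hold for any given $\epsilon$ after rescaling the data.

### 2.1 Progress Measure

Fix a state $(z,w)=(z_t,w_t)$ with $t\ge1$ and gap $d=d_t>0$. The *regret* of label $j$ for point $i$ is
$$r_i(j)=\|x_i-\mu_j\|^2-\min_{j'}\|x_i-\mu_{j'}\|^2.$$
Point $i$ is *misassigned* if $r_i(z_i)>0$. Write $R(y)=\sum_i r_i(y_i)$, so that $d=R(z)$. A labeling $y$ is valid exactly when
$$R(y)\le(1-\eta)d.\tag{1}$$
We call the right side the *slack*. In the first iteration the slack is zero.

Let $n_j(y)$ be the size of cluster $j$ under $y$, and let $S_j(y)=\sum_{i:y_i=j}(x_i-\mu_j)$. The *gain* of $y$ is
$$C(z)-C(y)=d-R(y)+Q(y),\qquad Q(y)=\sum_{j:\,n_j(y)>0}\frac{\|S_j(y)\|^2}{n_j(y)}.\tag{2}$$
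Here $Q(y)$ is the decrease obtained by moving the centers, and $Q(z)=0$. A valid labeling gains at least $\eta d+Q(y)>0$. Hence no run has more than $k^n$ iterations.

### 2.2 Bound Construction

Let $\hat z$ be obtained from $z$ by moving every misassigned point to a nearest center. We consider one stochastic and one deterministic rule.

**Uniform rule:** Choose a valid labeling uniformly at random. This is the rule that Naderi et al. propose for clustering.

**Three-candidate rule:** Let $i^*$ be a misassigned point farthest from its current center. Form three labelings: move all misassigned points as in $\hat z$, move all of them except $i^*$, or move only $i^*$. Among those that are valid, choose one with the smallest $C$. In the first iteration use any touching bound. An iteration costs a constant multiple of a Lloyd iteration.

## 3 Running Time of G-MM

We state the results here and prove them in the appendix. Throughout, $k\ge2$, and an instance consists of the points and the initial centers.

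**Theorem 1.** *For every $L\ge1$ there is an instance with $n=16L+k$ points on which every run with $\eta>1/2$ takes at least $2^L$ iterations.*

**Theorem 2.** *There is an absolute constant $c$ with the following properties.*

*(a) If $\eta\le1/2$, the three-candidate rule stops within $(cn^7)^{k-1}$ iterations on every instance.*

*(b) For every $n\ge k$ there is an instance with at most $n$ points on which every run, for every $\eta\in(0,1]$, takes at least $(n/(ck))^{(k-1)/11}$ iterations.*

**Theorem 3.** *Suppose $\eta\le1/2$ and bounds are chosen by the uniform rule.*

*(a) If $k\le3$, the expected number of iterations is $O(n^9)$ on every instance, uniformly in $\eta$.*

*(b) If $k\ge4$, then for every $L\ge1$ there is an instance with at most $300L/\eta^2+k$ points on which the run takes at least $2^L$ iterations with probability at least $1-2^{-L}$.*

The threshold comes from cancellation. Moving one point shifts two centers and yields a substantial gain. Two points moving in opposite directions can shift the centers by almost nothing. If their regrets are equal and $\eta>1/2$, both moves are compulsory. If $\eta\le1/2$, any chosen misassigned point can either move alone or be left behind.

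Theorem 3(a) does not need exact sampling. Consider the random walk that proposes a uniform point and a uniform label, and accepts if the result is valid. The bound holds if each labeling is produced by any fixed positive number of steps of this walk, from any valid start.

With four centers, a second pair of clusters can offer so many ways to spend the slack that the uniform rule almost never uses it to break a cancellation. This gives Theorem 3(b).

## 4 Hard Instances

All three lower bounds come from one counter.

### 4.1 Forced Sequences

Labelings $z^0,\dots,z^T$ with no empty clusters form a *forced sequence of width $q$* if, for some $g>0$, the following hold at the centroids of each $z^t$ with $t<T$:

- For each point $i$, the label $z^{t+1}_i$ has regret zero and all other labels have regret at least $g$.
- Exactly $q$ points are misassigned, each with regret exactly $g$.

Start G-MM at the centroids of $z^0$. The first iteration selects $z^1$. At $z^t$ with $1\le t<T$, the slack is $(1-\eta)qg$. If $(1-\eta)q<1$, only $z^{t+1}$ is valid, so every run takes at least $T$ iterations. We therefore need width two for Theorem 1 and width one for Theorem 2(b).

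### 4.2 A Counter

We use a variant of the reflected Gray code. Let $P\ge8$ with $P\equiv2\pmod3$. The counter has digits $a_1,\dots,a_L\in\{0,\dots,P\}$, and we set $a_0=a_{L+1}=0$. Divide the range into *blocks* $\{0,1,2\},\{3,4,5\},\dots$, and define
$$\tau(j)=\begin{cases}P&j\bmod6\in\{0,1,2\},\\0&\text{otherwise.}\end{cases}$$
The *target* of digit $\ell$ is $\tau(a_{\ell+1})$. Initially $a_L=0$ and all lower digits are on target. At each step, the lowest off-target digit moves one unit toward its target. The counter halts when all digits are on target.

A full sweep of a digit crosses $(P-2)/3$ block boundaries, and each crossing causes a full sweep of the digit below. The number of steps is thus $T_L$, where
$$T_1=P,\qquad T_\ell=P+\tfrac{P-2}{3}T_{\ell-1}.$$
In particular $T_L\ge(P/4)^L$, and $T_L=8(2^L-1)$ when $P=8$.

A digit goes off target only when the digit above enters a new block, and all higher digits then wait for it. This gives an invariant.

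**(I)** If digit $\ell<L$ is off target, then digit $\ell+1$ is off target and its next move is to the middle of its current block.

### 4.3 A Threshold Network

Encode the digits by bits $u_{\ell i}=\mathbf 1[i\le a_\ell]$ for $1\le i\le P$, and call $\ell$ the *level* of the bit. Set $u_{\ell0}=1$ and $u_{\ell,P+1}=0$. Let $\lambda=10P$ and $\Lambda=\lambda^2$.

Let $\varphi$ have period six, with values $0,6,0,-72,-78,-72$ at $0,\dots,5$. Given parameters $\theta_{\ell ij}\in[-1,1]$ for $0\le j\le P$, put
$$\psi_{\ell i}(j)=\varphi(j)+\theta_{\ell ij},\qquad \Delta_{\ell i}(j)=\psi_{\ell i}(j)-\psi_{\ell i}(j-1).$$
Thus $|\Delta_{\ell i}(j)|\le74$. The *field* of bit $(\ell,i)$ is
$$h_{\ell i}=\Lambda^\ell\Big[72u_{\ell i}+9(u_{\ell,i-1}+u_{\ell,i+1}-1)+\psi_{\ell i}(a_{\ell+1})\Big]+\Lambda^{\ell-1}\sum_{j=1}^{a_{\ell-1}}\Delta_{\ell-1,j}(i).\tag{3}$$

Since $\psi_{\ell i}(a_{\ell+1})=\psi_{\ell i}(0)+\sum_j\Delta_{\ell i}(j)u_{\ell+1,j}$, we have $h=Gu+f$ with $G$ symmetric. Scale $G$ symmetrically to have unit diagonal. In each row, the absolute off-diagonal entries then sum to at most $1/4$ within the level, and to at most $2P\cdot74/(72\lambda)<1/4$ across levels. So $G$ is positive definite. So is the matrix $\tilde G$ obtained by halving all within-level entries, including the diagonal, and negating the others.

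The next lemma tunes the network to execute the counter with exactly prescribed margins, even in the presence of nonlinear errors.

**Lemma 1.** *Let $\hat h_{\ell i}=h_{\ell i}+e_{\ell i}$. Suppose $e_{\ell i}$ depends only on $(a_{\ell-1},a_\ell,a_{\ell+1})$ and $\theta$, is continuous in $\theta$, and satisfies $|e_{\ell i}|\le\Lambda^{\ell-1}$. Then there is a $\theta$ such that, in every state visited by the counter, $(2u_{\ell i}-1)\hat h_{\ell i}$ equals $-1$ for the bit that changes next and is at least $1$ for all other bits.*

## 5 Conclusion

The progress coefficient of G-MM determines its worst-case complexity on $k$-means. For fixed $k$, short runs always exist precisely when $\eta\le1/2$, and a simple rule finds them. Uniformly random bounds share this guarantee for two or three clusters, but not for four or more.

These results concern exact termination in the worst case, and the hard instances are high-dimensional and finely tuned. We have not optimized the exponents. It remains open whether G-MM has polynomial smoothed complexity under every selection rule, and whether latent structural SVMs have a similar threshold.

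# Appendix

## A Proof of the Upper Bounds

Write $C_t=C(z_t)$. *Step $t$* takes $z_t$ to $z_{t+1}$ and has gain $\gamma_t=C_t-C_{t+1}>0$. We begin with two lemmas.

**Lemma 2.** *If labelings $y,y'$ differ only at point $i$, where their labels are $a\ne b$, then*
$$\max\{Q(y),Q(y')\}\ge\frac{\|x_i-\mu_a\|^2+\|x_i-\mu_b\|^2}{4n}.$$

*Proof.* For $j\in\{a,b\}$ we have $S_j(y)-S_j(y')=\pm(x_i-\mu_j)$. Hence $\|S_j(y)\|^2+\|S_j(y')\|^2\ge\|x_i-\mu_j\|^2/2$. Add these two inequalities and use $Q\ge\frac1n\sum_j\|S_j\|^2$. ∎

**Lemma 3.** *Let $K\ge1$ be an integer. A sequence of positive numbers of the form $C(y)-C(y')$, each at least $1+1/K$ times the previous one, has length $O(Kn^3)$.*

*Proof.* Keeping every $K$-th term, it suffices to show that a sequence with ratios at least two has length $q=O(n^3)$. We have
$$C(y)=\sum_i\|x_i\|^2-\sum_{i,i':\,y_i=y_{i'}}\frac{x_i\cdot x_{i'}}{n_{y_i}(y)}.$$
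Let $E=\operatorname{lcm}(1,\dots,n)$, which is $2^{O(n)}$ by Chebyshev's estimate. Each term, multiplied by $E$, is the inner product of the Gram matrix $(x_i\cdot x_{i'})$ with an integer matrix whose entries lie in $[-E,E]$.

The $2^q$ subset sums of the sequence are distinct, so the corresponding sums of matrices are distinct. Therefore $2^q\le(2qE+1)^{n^2}$, which gives $q=O(n^3)$. ∎

### Proof of Theorem 2(a)

**One step.** Let $\rho$ be the distance from $x_{i^*}$ to its current center, and let $r$ be its regret. The three candidates have total regrets $0$, $r$ and $d-r$. Since $\min(r,d-r)\le d/2\le(1-\eta)d$, the second or the third is valid.

If the second is valid, apply Lemma 2 to it and $\hat z$. If the third is valid, apply Lemma 2 to it and $z$, using $Q(z)=0$. In both cases $\gamma_t\ge\rho^2/(4n)$. Only misassigned points move, and they move to closer centers. Together with (2), this shows:

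**(∗)** Each point moved in step $t$ is within $\sqrt{4n\gamma_t}$ of both its old and its new center in $w_t$. Each center moves by at most $\sqrt{\gamma_t}$, and only if its cluster changes.

**Induction on rank.** For an interval $I$ of steps, form a graph on the $k$ labels by joining $a$ and $b$ if some point moves between them during $I$. The *rank* of $I$ is $k$ minus the number of components. Let $U_m$ be the greatest length of an interval of rank at most $m$ in the run. Every step moves a point, so $U_0=0$. We will prove
$$U_m+1\le cn^7(U_{m-1}+1).\tag{4}$$
The run has $U_{k-1}+1$ iterations, so this implies the theorem.

Fix $I$ of rank $m\ge1$. Let $y$ give each point the smallest label in the component containing its current label. This labeling is constant throughout $I$. Since it merges clusters,
$$V_t=C(y)-C_t\ge0,\qquad V_{t+1}=V_t+\gamma_t.$$
Cut $I$ from left to right into shortest pieces of rank $m$, leaving a remainder of smaller rank. Each piece has at most $U_{m-1}+1$ steps and the same components as $I$. The remainder has at most $U_{m-1}$ steps.

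**Growth over one piece.** Consider a piece that starts at time $t_0$ and has total gain $\Gamma$. Put $s=\sqrt{4n\Gamma}$. Link two points moved during the piece if their distance is at most $3s$.

Fix a label $a$. By (∗), the points entering or leaving cluster $a$ in one step are within $s$ of its center. From the start of one such step to the start of the next, that center moves by at most $s$. Hence all points entering or leaving $a$ during the piece are connected by links.

Adjacent labels share a moved point. So all moved points of a component are connected, and any two of them are within $3s(n-1)$. At time $t_0$, each center in a nontrivial component is within $s$ of one of these points, because it stays put until its cluster first changes. Thus centers in the same component are within $3ns$ of each other at time $t_0$. It follows that
$$V_{t_0}\le b_y(w_{t_0})-C_{t_0}\le n(3ns)^2=36n^4\Gamma.$$

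Each piece therefore multiplies $V$ by at least $1+1/(36n^4)$, and $V>0$ after the first piece. By Lemma 3 there are $O(n^7)$ pieces. This proves (4). ∎

### Proof of Theorem 3(a)

At time $t$ define
$$\rho_t^2=\min_{i,\;a\ne b}\big(\|x_i-\mu_a\|^2+\|x_i-\mu_b\|^2\big).$$
Call a valid labeling, or the step that selects it, *good* if its gain is at least $\max(d_t,\rho_t^2)/(4n)$.

**Good steps are likely.** We claim that every valid $y$ is within Hamming distance one of a good labeling.

Suppose first that $d_t\ge\rho_t^2$. Reset a coordinate of $y$ with the largest regret to its value in $\hat z$. The result is valid and has total regret at most $(1-1/n)d_t$. By (2) it is good.

Now suppose $d_t<\rho_t^2$. By Lemma 2, among any two valid labelings at distance one, at least one is good. There are three cases.

- If $y\ne\hat z$, resetting a coordinate where they differ gives a valid neighbor.
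- If $y=\hat z$ and at least two points are misassigned, leave behind the one with the smallest regret. This costs at most $d_t/2$, so it gives a valid neighbor.
- If $y=\hat z$ and only one point is misassigned, Lemma 2 applied to $z_t$ and $\hat z$ shows that $y$ is good.

This proves the claim. A Hamming ball of radius one has at most $nk$ elements, so each step is good with conditional probability at least $1/(nk)$. The same bound holds for the walk in Section 3, by considering its last move. It remains to show that every run has $O(n^8)$ good steps.

**Comparing two good steps.** Let $i,a,b$ attain $\rho_t$. If $k=2$, the *type* of step $t$ is $i$. If $k=3$, its type is $(i,j,m)$, where $j$ is the remaining label and $m=n_j(z_t)$. There are $O(n^2)$ types.

Let $t<t'$ be good steps of the same type, and put $s=\rho_t+\rho_{t'}$. Centers $a$ and $b$ each differ by at most $s$ between these times. The sum of all points is fixed, and clusters $a,b$ together have size $n-m$ at both times. Measuring their centers from $x_i$, we obtain
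$$m\|\mu_j(t)-\mu_j(t')\|\le(n-m)s.$$
Consequently,
$$C_t-d_t=F(w_t)\le b_{z_{t'}}(w_t)=C_{t'}+\sum_l n_l(z_{t'})\|\mu_l(t)-\mu_l(t')\|^2\le C_{t'}+n^2s^2.$$
When $k=2$ or $m=0$, the term for $j$ is absent and the same bound holds. Since both steps are good,
$$C_t-C_{t'}\le12n^3(\gamma_t+\gamma_{t'}).\tag{5}$$

**Counting good steps.** Among the good steps of one type, let $t^*$ have the smallest gain, and put $A_t=|C_t-C_{t^*}|$. By (5), $A_t\le24n^3\gamma_t$. For consecutive good steps $t<t'$ of this type,
$$C_t-C_{t'}\ge\gamma_t\ge A_t/(24n^3).$$
Thus, moving away from $t^*$ in either direction, the positive numbers $A_t$ grow by factors of at least $1+1/(24n^3)$. By Lemma 3, each type has $O(n^6)$ good steps.

There are therefore $O(n^8)$ good steps in total, and the expected number of iterations is $O(n^9)$. ∎

## B Proof of the Lower Bounds

### Proof of Lemma 1

Write $\hat h_{\ell i}=\Lambda^\ell B_{\ell i}+H_{\ell i}$, where $B_{\ell i}$ is the bracket in (3). For all digits and all $\theta$,
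$$|H_{\ell i}|\le(74P+1)\Lambda^{\ell-1}\le\Lambda^\ell-1.\tag{6}$$

**Tuning.** Consider a triple $(\ell,i,j)$ with $j\not\equiv1\pmod3$, taking only $j=0$ when $\ell=L$. Let $\varepsilon=1$ if $\tau(j)=P$, and $\varepsilon=-1$ otherwise. Its *ready configuration* is
$$a_{\ell+1}=j,\qquad a_\ell=\begin{cases}i-1&\varepsilon=1,\\ i&\varepsilon=-1,\end{cases}\qquad a_{\ell-1}=\tau(a_\ell)\ \text{ if }\ell>1.$$
In this configuration $2u_{\ell i}-1=-\varepsilon$ and $B_{\ell i}=\theta_{\ell ij}$. So the condition $\hat h_{\ell i}=\varepsilon$ is the equation
$$\theta_{\ell ij}=\Lambda^{-\ell}(\varepsilon-H_{\ell i}).$$
Set all other parameters to zero. By (6), the right sides define a continuous map of a cube into itself. Brouwer's fixed-point theorem gives a $\theta$ satisfying all the equations.

Now fix a state of the counter. The *pending* bit of an off-target digit is the bit changed by that digit's next move. By (I), the lowest off-target digit is in the ready configuration for its pending bit. That bit therefore has signed field exactly $-1$.

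**Other pending bits.** Let $(\ell,i)$ be the pending bit of a higher off-target digit, with direction $\varepsilon$. By (I), digit $\ell-1$ is off target, $a_{\ell+1}\not\equiv1\pmod3$, and digit $\ell$ is about to move to the middle of its block.

Put $\sigma=1$ if the target of digit $\ell-1$ is $P$, and $\sigma=-1$ otherwise. The values of $\varphi$ give $\varphi(i)-\varphi(i-1)=6\varepsilon\sigma$. Each term in the last sum of (3) is within $2$ of this number.

Relative to the ready configuration, that sum has lost at least one term if $\sigma=1$, and gained at least one if $\sigma=-1$. Either change lowers $\varepsilon h_{\ell i}$ by at least $4\Lambda^{\ell-1}$. The error changes by at most $2\Lambda^{\ell-1}$. Hence
$$\varepsilon\hat h_{\ell i}\le1-2\Lambda^{\ell-1}\le-1,$$
as required.

**Bits that are not pending.** There are four cases.

- If $i<a_\ell$, then $B_{\ell i}\ge81-78-1=2$.
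- If $i>a_\ell+1$, then $B_{\ell i}\le-9+6+1=-2$.
- If $i=a_\ell$, the target must be $P$, so $B_{\ell i}\ge71$.
- If $i=a_\ell+1$, the target must be $0$, so $B_{\ell i}\le-71$.

In each case $(2u_{\ell i}-1)B_{\ell i}\ge2$, and (6) completes the proof. ∎

### Proof of Theorem 1

Take $P=8$ and apply Lemma 1 with zero errors. Put $f'=f+\frac12G\mathbf1$. For sufficiently large $\omega\ge1+\|f'\|_1$, the matrix
$$\begin{pmatrix}G/2&f'\\ f'^{\top}&\omega\end{pmatrix}$$
is positive definite. It is therefore the Gram matrix of $N=8L+1$ vectors, which we call $p_{\ell i}$ and $p_*$. The data are these vectors and their negatives.

Given a counter state, let $s_{\ell i}=2u_{\ell i}-1$ and $s_*=1$. For each of the $N$ indices $v$, put $s_vp_v$ in cluster 1 and $-s_vp_v$ in cluster 2. The centers are $\pm\mu$, where $\mu=\frac1N\sum_vs_vp_v$. By construction,
$$Np_{\ell i}\cdot\mu=h_{\ell i},\qquad Np_*\cdot\mu\ge1.$$

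For each of the points $\pm p_v$, the squared distance to the other center minus that to its own center is $4s_vp_v\cdot\mu$. By Lemma 1, the counter gives a forced sequence of width two, with $g=4/N$ and length $T_L\ge2^L$. This proves the theorem for $k=2$.

For larger $k$, add $k-2$ singleton clusters far from each other and from the data. All new nonzero regrets then exceed $g$. ∎

### Proof of Theorem 2(b)

Let $L=k-1$ and label the clusters $0,\dots,L$. All implicit constants below are absolute, and $P$ is larger than a suitable absolute constant. Set
$$M=\lambda^{11},\qquad\delta_\ell=\lambda^{\ell-3},\qquad o_0=0,\qquad o_\ell=o_{\ell-1}+2\delta_\ell.$$

**The points.** For each $\theta$, take vectors $p_{\ell i}$ with Gram matrix $\tilde G$, chosen continuously by Cholesky factorization. Then $\|p_{\ell i}\|=6\lambda^\ell$. Add one further coordinate, written first. Cluster $j$ contains $M$ copies of $(o_j,0)$. Each bit contributes one point
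$$x_{\ell i}=(o_{\ell-1}+\delta_\ell+\xi_{\ell i},\;p_{\ell i}),$$
which has label $\ell$ if $u_{\ell i}=1$ and label $\ell-1$ otherwise.

To choose $\xi_{\ell i}$, let $Y_j$ be the sum of the vectors $p$ in cluster $j$. Then
$$Y_\ell-Y_{\ell-1}=\sum_i(2u_{\ell i}-1)p_{\ell i}+\sum_i(1-u_{\ell+1,i})p_{\ell+1,i}-\sum_iu_{\ell-1,i}p_{\ell-1,i},$$
where nonexistent levels are omitted. By the definition of $\tilde G$,
$$p_{\ell i}\cdot(Y_\ell-Y_{\ell-1})=(Gu)_{\ell i}+\tilde f_{\ell i}$$
with $\tilde f$ independent of the digits. Both $f_{\ell i}$ and $\tilde f_{\ell i}$ are $O(\lambda^{2\ell+1})$. We set
$$\xi_{\ell i}=\frac{f_{\ell i}-\tilde f_{\ell i}}{2M\delta_\ell}=O(\lambda^{\ell-7}).$$

**The fields.** For any digits, write the centroids as $\mu_j=(o_j+\alpha_j,\nu_j)$. Each cluster contains at most $2P=\lambda/5$ bit points, and $\|Y_j\|\le6P(\lambda^j+\lambda^{j+1})\le\lambda^{j+2}$. Hence
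$$|\alpha_j|\le\lambda^{j-12},\qquad\|\nu_j\|\le\lambda^{j-9},\qquad\|M\nu_j-Y_j\|\le\lambda^{j-8}.\tag{7}$$
Fix a bit $(\ell,i)$ and drop its subscripts from $x,p,\xi$. Define
$$\hat h_{\ell i}=\tfrac M2\big(\|x-\mu_{\ell-1}\|^2-\|x-\mu_\ell\|^2\big).$$
The first coordinate contributes
$$\tfrac M2(2\delta_\ell+\alpha_\ell-\alpha_{\ell-1})(2\xi-\alpha_{\ell-1}-\alpha_\ell)=2M\delta_\ell\xi+O(\lambda^{2\ell-4}).$$
By (7), the other coordinates contribute $p\cdot(Y_\ell-Y_{\ell-1})+O(\lambda^{2\ell-7})$. Therefore
$$\hat h_{\ell i}=h_{\ell i}+O(\lambda^{2\ell-4}).$$
The error is at most $\Lambda^{\ell-1}=\lambda^{2\ell-2}$. It is continuous in $\theta$ and involves only digits $\ell-1,\ell,\ell+1$. So we may fix $\theta$ as in Lemma 1.

**Other labels.** Put $g=2/M$. We check that every label not yet considered has regret at least $g$.

For $j\in\{\ell-1,\ell\}$, (7) gives
$$\|x-\mu_j\|^2-\|p\|^2=\delta_\ell^2+O(\lambda^{2\ell-9}).$$
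For any other $j$, let $j'=\max(j,\ell-1)$. The first coordinates of $x$ and $\mu_j$ differ by at least $\delta_\ell+2\delta_{j'}-|\xi|-|\alpha_j|\ge\delta_\ell+\delta_{j'}$. Thus
$$\|x-\mu_j\|^2-\|p\|^2\ge\delta_\ell^2+2\lambda^{\ell+j'-6}-12\lambda^{\ell+j-9}\ge\delta_\ell^2+\lambda^{2\ell-7}.$$
The regret of label $j$ is therefore at least $\lambda^{-5}/2>g$.

A copy of $(o_j,0)$ is within $2\lambda^{j-9}$ of its own center. For $l\ne j$, its distance to center $l$ is at least $2\delta_{\max(j,l)}-|\alpha_l|\ge\lambda^{\max(j,1)-3}$. So it is correctly assigned, and its other regrets also exceed $g$.

By Lemma 1, the counter now gives a forced sequence of width one and length at least $(P/4)^{k-1}$. The instance has $kM+PL\le2k(10P)^{11}$ points. Taking the largest admissible $P$ with $2k(10P)^{11}\le n$ proves the claim when $n/k$ exceeds an absolute constant. Otherwise the claim is trivial for large enough $c$. ∎

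### Proof of Theorem 3(b)

Take the two-cluster instance of Theorem 1, with $2N$ points and regret $g$, and call it the *core*. Put
$$\kappa=g/N,\qquad\beta=\eta/4,\qquad M=\lceil16N/\eta^2\rceil.$$
Add two sites at distance $\sqrt\kappa$ from each other, with $M$ points at each, and start centers 3 and 4 at these sites. Call this group the *reservoir*. A reservoir point is *displaced* if it has the label of the other site. Also add $k-4$ singleton clusters.

Place the core, the reservoir and the singletons far apart. Specifically, while every center lies in the convex hull of its own group, any label from another group should have regret above $2g+\beta M\kappa$. The number of points is $2N+2M+k-4\le300L/\eta^2+k$.

The first iteration advances the core by one counter step and displaces no point. Suppose that at time $t<T_L$ the core is in counter state $t$, no label crosses between groups, and at most $\beta M$ points are displaced. We show that these conditions persist with probability at least $1-2^{-N}$.

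**Few points are displaced.** Each reservoir center lies between the sites, within $\beta\sqrt\kappa$ of its own site. So the regret of displacing a point lies in $[(1-\eta/2)\kappa,\kappa]$. The slack $s$ therefore satisfies
$$s\le(1-\eta)(2g+\beta M\kappa),$$
and no valid label crosses between groups. The number of points displaced by any valid labeling is at most
$$\frac{1-\eta}{1-\eta/2}(2N+\beta M)\le(1-\eta/2)(2N+\beta M)\le\beta M.$$
The last inequality uses $\eta\beta M/2\ge2N$.

**The core advances.** Let $\mathcal A$ and $\mathcal B$ be the families of sets of reservoir points whose displacement has total regret at most $s-g$ and at most $s$, respectively. Every such set has at most $\beta M$ elements.

Each member of $\mathcal A$ can be extended by $N$ further points in at least $\binom MN$ ways. Each extension adds regret at most $N\kappa=g$, so it lies in $\mathcal B$. Each member of $\mathcal B$ arises in at most $\binom{\lfloor\beta M\rfloor}{N}$ ways. Hence
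$$|\mathcal A|\le\beta^N|\mathcal B|\le8^{-N}|\mathcal B|.$$

Exactly $|\mathcal B|$ valid labelings put the core in its next counter state. Each of the fewer than $4^N$ other core labelings has regret at least $g$, and so has at most $|\mathcal A|$ valid completions. The core thus fails to advance with probability at most $4^N8^{-N}=2^{-N}$.

By a union bound, the run follows all $T_L\ge2^L$ counter steps except with probability at most $T_L2^{-N}\le2^{2-7L}\le2^{-L}$. Until then its gap is at least $2g$, so it does not stop. ∎
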